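# The Randomness Needed for Universal Well-Calibrated On-line Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal well-calibrated algorithm of Vovk (2004) outputs nested sets of labels, one for each significance level $\delta$. It is exactly valid (its errors at level $\delta$ are independent and have probability $\delta$), and its frequencies of uncertain and empty predictions are asymptotically optimal. We determine how many random bits these guarantees require when the examples are drawn independently from an unknown distribution $P$, the object space is Borel, and the label space is finite. We count the bits read in answering at any fixed finite set of levels. With $H(P)$ the entropy of one example and $h$ the binary entropy function, we show that:

(a) exact validity at level $\delta$ requires, asymptotically, at least $(h(\delta)-H(P))^+$ bits per example;

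(b) for any set $\Delta$ of levels, there is a universal algorithm (not computationally efficient) that is exactly valid on $\Delta$ and needs asymptotically at most $(\sup_\Delta h-H(P))^+$ bits per example, so all levels together cost $(1-H(P))^+$;

(c) if the errors need only be dominated by independent errors of probability $\delta$, a deterministic algorithm attains the optimal frequency of uncertain predictions for all $P$ and $\delta$. It also attains the optimal frequency of empty predictions when $h(\delta)<H(P)$, and no such algorithm attains both when $h(\delta)>H(P)$.

**Keywords:** Transductive Confidence Machine, conformal prediction, on-line prediction, derandomization

## 1. Introduction

The Transductive Confidence Machine (TCM), now usually called the conformal predictor, includes a label in its prediction when the p-value of that label exceeds the significance level $\delta$. If ties are broken at random, its errors are independent and each has probability $\delta$ (Vovk, 2002). Vovk (2004) constructed a TCM that is also *universal*: whatever the distribution $P$ of the examples, no well-calibrated algorithm has a lower long-run frequency of uncertain predictions (those with two or more labels). The first footnote of that paper says that ties and borderline cases make randomization necessary. We ask how much of it is necessary.

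Within the class of TCMs it cannot be dropped. Suppose there is a single object and the labels are tosses of a coin with bias $q\le1/2$. The p-value that a deterministic TCM gives to a label is at least the observed frequency of that label. For $\delta<q$ it therefore ends up making only uncertain predictions, whereas the optimal frequency is $1-\delta/q$. Fixing the seed of a randomized TCM does not help, since it destroys the finite-sample guarantee.

A randomized TCM, on the other hand, can be very expensive. Its p-values are independent and uniform, and we will see that reporting its predictions at the levels $1/k,\dots,(k-1)/k$ takes at least $\log_2k-H(P)$ random bits per example, where $H(P)$ is the entropy of one example. When $H(P)$ is finite, this is unbounded in $k$.

We show that far less is enough:

- The price of exactly independent errors on a set $\Delta$ of levels is $(\sup_{\delta\in\Delta}h(\delta)-H(P))^+$ bits per example, where $h$ is the binary entropy function. A continuum of nested predictions thus costs no more than its most expensive member, and universality costs nothing extra.
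- In particular, there is a universal predictor with exactly independent errors at every level that never needs more than one bit per example in the long run. If $H(P)>1$, it almost surely reads only finitely many bits in its whole infinite run.
- If the errors are only required to be dominated by independent errors of probability $\delta$, no random bits are needed to minimize the frequency of uncertain predictions, for any $P$ and $\delta$.

The missing randomness is taken from the order in which the past examples arrived. The difficulty is that this order also determines the past errors, in a different way at each level, and the next error has to be exactly independent of them. We impose this independence at each level separately. That gives a system of linear equations with far fewer essential equations than unknowns, and a vertex of its solution set hardly ever randomizes.

Two lines of earlier work are close to ours. In conformal prediction, it is known that no deterministic predictor is exactly valid and that deterministic TCMs are conservatively valid (Vovk et al., 2005, Chapter 2). Replacing external random numbers by randomness found in the data is discussed by Ramdas and Manole (2023, §10) for tests and by Scholten and Günnemann (2024) for conformal scores. We are not aware of earlier bounds on the number of bits needed for independent errors, or of a deterministic conservatively valid predictor that is optimal for every $P$.

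In the simulation of random sources, extracting randomness from the order of a sample goes back to von Neumann (1951) and Elias (1972), and our way of counting bits is that of Knuth and Yao (1976). Harvey et al. (2007) simulate one Bernoulli process from an unknown one of higher entropy, and Quas and Soo (2016) construct monotone factors between known Bernoulli processes. These codings may look into the future and have a single target process. Our errors must arise on-line, from optimal predictions, at all levels at once. The use of vertices of polytopes to save randomness is borrowed from Beck and Fiala (1981) and Koller and Megiddo (1994); the small min-wise independent families of Broder et al. (2000) are an off-line relative of our nested error sequences.

## 2. Main Results

Reality generates examples $z_n=(x_n,y_n)\in\mathbf Z:=\mathbf X\times\mathbf Y$ independently from a distribution $P$. Throughout the paper, the object space $\mathbf X$ is Borel and $2\le|\mathbf Y|<\infty$. Predictor has a *tape* of countably many independent fair bits, independent of the examples.

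A *region predictor* $\Gamma$ specifies sets $\Gamma_n^\delta\subseteq\mathbf Y$, $\delta\in(0,1)$, that depend measurably on $\delta,z_1,\dots,z_{n-1},x_n$ and the tape, and that shrink as $\delta$ grows. It is *deterministic* if it ignores the tape. (A tape is equivalent to the uniform random numbers of Vovk, 2004, written in binary.) We let $\mathrm{err}_n^\delta$, $\mathrm{unc}_n^\delta$, $\mathrm{emp}_n^\delta$ be the indicators of the events $y_n\notin\Gamma_n^\delta$, $|\Gamma_n^\delta|>1$, $\Gamma_n^\delta=\emptyset$. Their sums over the first $n$ trials are $\mathrm{Err}_n^\delta$, $\mathrm{Unc}_n^\delta$, $\mathrm{Emp}_n^\delta$.

We use three notions of validity, in decreasing order of strength. The predictor is:

- *exactly valid* at $\delta$ if, for every $P$, the variables $\mathrm{err}_n^\delta$ are independent Bernoulli($\delta$);
- *conservatively valid* at $\delta$ if, for every $P$, they can be coupled with independent Bernoulli($\delta$) variables $\zeta_n$ so that $\mathrm{err}_n^\delta\le\zeta_n$ for all $n$;
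- *well-calibrated* for $P$ and $\delta$ if $\limsup_n\mathrm{Err}_n^\delta/n\le\delta$ a.s.

Performance is measured against the success curve $\mathbf S_P$ and the complementary success curve $\mathbf C_P$, whose definitions we recall in §4. We call $\Gamma$ *optimal* for $P$ and $\delta$ if

$$\limsup_{n\to\infty}\mathrm{Unc}_n^\delta/n\le\mathbf S_P(\delta)\quad\text{a.s.},$$

and *fully optimal* if, in addition,

$$\liminf_{n\to\infty}\mathrm{Emp}_n^\delta/n\ge\mathbf C_P(\delta)\quad\text{a.s.}$$

These names are justified by Propositions 4 and 5 of Vovk (2004): a well-calibrated predictor has $\liminf\mathrm{Unc}_n^\delta/n\ge\mathbf S_P(\delta)$ a.s., and a well-calibrated optimal predictor has $\limsup\mathrm{Emp}_n^\delta/n\le\mathbf C_P(\delta)$ a.s. A predictor is *universal well-calibrated* if it is well-calibrated and fully optimal for all $P$ and $\delta$.

Let $D\subset(0,1)$ be finite. An *implementation of $\Gamma$ at $D$* is a rule that, at trial $n$, reads bits of the tape one at a time and then outputs $(\Gamma_n^\delta)_{\delta\in D}$. Its actions may depend on the data observed and on all bits read so far. For each data sequence it must halt with the correct output for almost all tapes. We write $R_n$ for the number of different bits read in the first $n$ trials, and $R_\infty:=\sup_nR_n$.

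Logarithms are binary. Set

$$H(P):=\int\log\frac1{P\{z\}}\,P(dz),\qquad h(\delta):=\delta\log\frac1\delta+(1-\delta)\log\frac1{1-\delta},$$

and $h(\Delta):=\sup_{\delta\in\Delta}h(\delta)$. Thus $H(P)=\infty$ unless $P$ is purely atomic.

**Theorem 1** *For every non-empty $\Delta\subseteq(0,1)$ there is a universal well-calibrated region predictor that is exactly valid at every $\delta\in\Delta$ and has, at every finite $D$, an implementation such that, for every $P$,*

$$\limsup_{n\to\infty}\frac{R_n}n\le\bigl(h(\Delta)-H(P)\bigr)^+\quad\text{a.s.}$$

*Moreover, $R_\infty<\infty$ a.s. whenever $H(P)>h(\Delta)$.*

The next theorem shows that this cannot be improved, even by giving up universality.

**Theorem 2** *Let $\Gamma$ be exactly valid at $\delta\in D$. For every implementation at $D$ and every $P$,*

$$\liminf_{n\to\infty}\frac{R_n}n\ge\bigl(h(\delta)-H(P)\bigr)^+\quad\text{a.s.},$$

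*and $R_\infty=\infty$ with positive probability whenever $H(P)\le h(\delta)$.*

*If $\Gamma$ is exactly valid at all levels in $D$ and, under every $P$, the vectors $(\mathrm{err}_n^\delta)_{\delta\in D}$, $n=1,2,\dots$, are independent, then $h(\delta)$ can be replaced by the entropy of the lengths of the intervals into which $D$ cuts $[0,1]$.*

The second part applies to every randomized TCM, since its p-values are independent and uniform (Vovk et al., 2005), and gives the bound $\log k-H(P)$ mentioned in §1. Taking $\Delta=(0,1)$ and $\delta=1/2$ in the two theorems, we see that exact validity at all levels can be had with almost surely finitely many bits if and only if $H(P)>1$. For $\Delta=(0,5\%]$ the threshold is $h(0.05)\approx0.29$.

**Theorem 3** *There is a deterministic region predictor that is conservatively valid at every $\delta$, optimal for all $P$ and $\delta$, and fully optimal whenever $h(\delta)<H(P)$. If $\mathbf X=[0,1]$, its predictions at any fixed finite set of levels can be computed in time $O(\log n)$ at trial $n$.*

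*If $h(\delta)>H(P)$, no deterministic region predictor that is conservatively valid at $\delta$ is fully optimal for $P$ and $\delta$.*

As in Vovk (2004), the time bound allows comparisons of real numbers at unit cost and is obtained by letting a parameter grow very slowly.

## 3. Construction of the Region Predictors

We first describe a class of predictors that use one tie-breaking number per trial. We then give a method of producing these numbers that works for every predictor in the class, and finally specialize it in two ways.

### 3.1 Preliminaries

Since $\mathbf X$ is Borel, it is enough to construct the predictors for $\mathbf X=[0,1]$. The nearest neighbours rule of Vovk (2004) itself consumes random numbers, so we use histograms instead.

Given $N\ge2$ training examples, divide $[0,1]$ into $2^{\lfloor\log\log N\rfloor}$ equal intervals. Let $\hat P(y\mid x)$ be the frequency of the label $y$ among the training examples in the interval containing $x$ (or $1/|\mathbf Y|$ if there are none). Let $\hat y(x)$ be the first label maximizing it, and $\hat f(x)$ the maximum. Following Vovk (2004), define the strangeness function

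$$A(x,y):=\begin{cases}-\hat f(x)&\text{if }y=\hat y(x),\\ \hat f(x)&\text{otherwise.}\end{cases}\tag{1}$$

We call a pair (interval, label) a *letter*. Let $Q$ be the distribution of the letter of a random example and $\hat Q$ its empirical version. By the triangle inequality,

$$d(\hat P):=\int\sum_y\bigl|\hat P(y\mid x)-P(y\mid x)\bigr|\,P_{\mathbf X}(dx)\le\beta_N+2\|\hat Q-Q\|_1,$$

where $\beta_N$ is the same integral with $\hat P$ replaced by the true conditional probability given the interval. We have $\beta_N\to0$ by martingale convergence, and $\mathbb E\|\hat Q-Q\|_1\le\sqrt{|\mathbf Y|\log N/N}$. Therefore

$$d(\hat P)\to0\quad\text{in probability, and a.s. along }N=2^m.\tag{2}$$

We need two facts about entropy. First, the entropy of $Q$ increases to $H(P)$ as the partition is refined, by monotone convergence. Second, if a word of length $\ell$ over $a$ letters has empirical entropy $\hat H$ and $M$ different rearrangements, then

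$$\ell\hat H-a\log(\ell+1)\le\log M\le\ell\hat H\tag{3}$$

(Cover and Thomas, 2006, Theorem 11.1.3).

### 3.2 Transductive Confidence Machines with Restarts

Fix a division of the trials into consecutive *epochs*, and let $\ell_n$ be the position of trial $n$ within its epoch. The *summary* $s_n$ lists, for each epoch, the multiset of those of $z_1,\dots,z_n$ that belong to it. Let $M_n$ be the number of sequences with summary $s_n$. Under every $P$, these sequences are equally likely given $s_n$.

Let $A$ be a measurable real function of a summary and an example. To test a label $y$ at trial $n$, put $z_n:=(x_n,y)$ and compute $\alpha_i:=A(s_n,z_i)$ for the trials $i\le n$ of the current epoch. Given a *tie-breaker* $\tau_n\in[0,1]$, set

$$p_n(y):=\frac{\#\{i:\alpha_i>\alpha_n\}+\tau_n\,\#\{i:\alpha_i=\alpha_n\}}{\ell_n},\qquad\Gamma_n^\delta:=\{y:p_n(y)>\delta\}.\tag{4}$$

With a single epoch, this is a randomized TCM if the $\tau_n$ are fresh uniform random numbers, and a deterministic TCM if $\tau_n=1$. In our applications the strangeness function is fixed at the start of each epoch, as in the inductive confidence machines of Papadopoulos et al. (2002).

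### 3.3 Economical Tie-Breakers

The method has three parameters: a non-empty set $\Delta\subseteq(0,1)$, a number $\eta\in[h(\Delta),1]$, and a waiting time $t\in\{0,1,\dots\}$. Rule (4) is used only at the trials $n>t$.

Split the tape into bits $\omega_1,\omega_2,\dots$ and the binary digits of independent uniform numbers $\xi_n,U_n\in[0,1]$. The tie-breakers have the form

$$\tau_n:=\frac{J_n+U_n}{n^2},\qquad J_n\in\{0,\dots,n^2-1\},$$

where $J_n$ will be a function of $z_1,\dots,z_{n-1}$, the bits $\omega_i$, and $\xi_1,\dots,\xi_n$.

As $U_n$ ranges over $(0,1)$, $p_n(y)$ ranges over an open interval $I_n(y)$. Different values of $J_n$ give disjoint intervals. The *mark* of trial $n$ at level $\delta$ is

$$V_n^\delta:=\begin{cases}1&\text{if }\sup I_n(y_n)\le\delta,\\0&\text{if }\inf I_n(y_n)\ge\delta,\\ I_n(y_n)&\text{otherwise.}\end{cases}$$

In the last case the mark is called *undecided*. Almost surely, $\mathrm{err}_n^\delta$ is determined by $V_n^\delta$ and $U_n$.

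Suppose $J_{t+1},\dots,J_{n-1}$ have been defined. Set

$$q_n:=\bigl\lceil(n-t)\eta+n^{3/4}\bigr\rceil,\qquad r_n:=\bigl\lceil q_n+8\log n-\log M_{n-1}\bigr\rceil^+.\tag{5}$$

The *record* at trial $n$ is

$$W_n:=(z_1,\dots,z_{n-1};\ J_{t+1},\dots,J_{n-1};\ \omega_1,\dots,\omega_{r_n}).$$

Fix the value of $s_{n-1}$, and hence of $r_n$. The conditional distribution $\mu$ of $W_n$ has finite support and does not depend on $P$. We consider only records $w$ in this support. Since the tape is independent of the examples, they satisfy

$$\mu(w)\le\frac{2^{-r_n}}{M_{n-1}}\le n^{-8}2^{-q_n}.\tag{6}$$

We will make $J_n$ independent of each of the following functions of the record, called the *protected statistics*:

- the history of marks $T_n^\delta:=(V_{t+1}^\delta,\dots,V_{n-1}^\delta)$, for each $\delta\in\Delta$;
- the number $J_i$, for each $i$ with $t<i<n$.

There are only polynomially many of them. The endpoints of $I_i(y)$ are multiples of $1/(\ell_ii^2)$, so for $i<n$ there are at most $n^4/4$ possible endpoints in $(0,1)$. These points and the gaps between them divide $(0,1)$ into parts that do not depend on $s_{n-1}$, and $T_n^\delta$ is the same function for all $\delta$ in one part. Keeping one level of $\Delta$ from each part that meets $\Delta$ leaves at most $n^4$ protected statistics in all.

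A *class* is a set of the form $\{w:T(w)=v\}$, where $T$ is a protected statistic. It is *heavy* if its $\mu$-probability is at least $2^{-q_n}$, and *light* otherwise. There are at most $n^42^{q_n}$ heavy classes. Let $\mathcal G$ be the set of records that belong to no light class.

We now choose, for each record $w$, a probability distribution $\kappa(\cdot\mid w)$ on $\{0,\dots,n^2-1\}$. For $w\notin\mathcal G$ it is uniform. On $\mathcal G$ we require

$$\sum_{w\in c\cap\mathcal G}\mu(w)\,\kappa(j\mid w)=\frac{\mu(c\cap\mathcal G)}{n^2}\qquad\text{for every heavy class }c\text{ and every }j.\tag{7}$$

The solutions form a compact polytope, which is non-empty because it contains the uniform choice. We take its lexicographically smallest point, which is a vertex.

Finally, $J_n$ is drawn from $\kappa(\cdot\mid W_n)$ by applying the quantile function to $\xi_n$. Trial $n$ is *exceptional* if $\kappa(\cdot\mid W_n)$ is not a point mass. At all other trials $\xi_n$ is not needed.

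The construction is measurable. Indeed, list the records in lexicographic order. By induction on $n$, the array of coefficients of (7) is then a measurable function of $s_{n-1}$ with finitely many values, and hence so is $\kappa$.

### 3.4 The Two Predictors

**The randomized predictor.** The epochs are $\{1,2\}$ and $\{2^m+1,\dots,2^{m+1}\}$, $m\ge1$. In the first epoch $A:=0$. In each later epoch $A$ is the function (1) trained on all earlier epochs. The tie-breakers are those of §3.3 with the given $\Delta$, $\eta:=h(\Delta)$, and $t:=0$.

**The deterministic predictor.** The trials are divided into *blocks* of types $k=2,3,\dots$, in non-decreasing order of type. Each type is used at least once and finitely often, according to a fixed schedule. No information passes between blocks.

A block of type $k$ consists of $N:=k^9$ training trials followed by $L:=k^{10}$ working trials. The working trials are renumbered $1,\dots,L$ and treated as a single epoch, with waiting time $t:=N$. Every object in the block is replaced by a fixed point of its histogram interval, so examples are identified with letters.

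The training examples determine $A$ by (1). If they have $M$ different rearrangements, put $\eta:=\min(1,\lfloor\log M\rfloor/N)$. There are two cases.

- If $\eta=0$, let $\Delta:=\{1/k,\dots,(k-1)/k\}$ and $\bar\tau_n:=1$.
- If $\eta>0$, let $\Delta:=\{i/k:0<i<k,\ h(i/k)\le\eta\}$ and, provided $\Delta\ne\emptyset$, follow §3.3. A *failure* occurs at a trial $n>t$ if $r_n>0$ or the trial is exceptional. Before the first failure, $J_n$ depends only on the examples, and we put $\bar\tau_n:=(J_n+1)/n^2$.

For a level $\delta$, let $\delta'$ be the largest element of $\Delta$ not exceeding $\delta$. The prediction at level $\delta$ is the region (4) at level $\delta'$, computed with $\bar\tau_n$ in place of $\tau_n$. The prediction is $\mathbf Y$ instead if $\delta'$ does not exist, at the training trials, at the working trials $n\le t$, and from the first failure to the end of the block.

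These regions are nested. The first failure can be recognized without reading the tape, so the predictor is deterministic.

## 4. Fine Details of Tie-Breaking

This section states the four propositions on which the upper bounds rest. The first two hold for every predictor of §3.2 with the tie-breakers of §3.3, and for every $P$.

**Proposition 4** *For $n>t$, $J_n$ is uniformly distributed and independent of $(s_{n-1},T)$ for each protected statistic $T$. For every $\delta\in\Delta$, the variables $\mathrm{err}_n^\delta$, $n>t$, are independent Bernoulli($\delta$).*

**Proposition 5** *There is an absolute constant $C$ such that each trial $n>t$ is exceptional with probability at most $C/n^2$.*

To discuss performance, let $f(x):=\max_yP(y\mid x)$, let $F$ be the distribution function of $f$ under $P_{\mathbf X}$, and let $F^{-1}$ be its quantile function. Put

$$G(u):=\int_0^uF^{-1}(w)\,dw,\qquad\delta_0:=1-G(1),\qquad\psi(u):=\int_0^1(F(\beta)-u)^+d\beta=\delta_0-u+G(u).$$

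Thus $\delta_0$ is the Bayes error, and $G(u)$ is the least integral of $f$ over a subset of $\mathbf X\times[0,1]$ of measure $u$. Here and below, $\mathbf X\times[0,1]$ carries the product of $P_{\mathbf X}$ and the uniform distribution. The curves of Vovk (2004) are

$$\mathbf S(\delta):=\inf\{u\in[0,1]:\psi(u)\le\delta\},\qquad\mathbf C(\delta):=\sup\{v\in[0,1]:v+\psi(v)\le\delta\},$$

with $\sup\emptyset:=0$; we drop the index $P$.

The function $\psi$ is continuous, falls from $\delta_0$ to $0$, and is strictly decreasing where it is positive. The function $G$ is continuous, convex and strictly increasing. It follows that $\mathbf S$ and $\mathbf C$ are continuous on $(0,1)$, that $\mathbf S(\delta)=0$ for $\delta\ge\delta_0$, and that $(\mathbf S(\delta),\mathbf C(\delta))$ is the only solution $(u,v)\in[0,1]^2$ of

$$\delta=\delta_0-u+G(u)+G(v),\qquad uv=0.\tag{8}$$

For a fixed function $A:\mathbf Z\to\mathbb R$, define the *ideal* p-value and region by

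$$p^*(z,\tau):=P\{A>A(z)\}+\tau P\{A=A(z)\},\qquad\Gamma_*^\delta(x,\tau):=\{y:p^*((x,y),\tau)>\delta\}.$$

When $z\sim P$ and $\tau$ is an independent uniform number, $p^*$ is uniform, so the ideal region errs with probability $\delta$. Let $u_A(\delta)$ and $v_A(\delta)$ be the probabilities that it is uncertain and empty, respectively.

**Proposition 6** *Use the tie-breakers of §3.3. Let $B$ be a fixed finite set of trials $n>t$ in an epoch whose strangeness function $A:\mathbf Z\to\mathbb R$ is determined by the summary of the earlier epochs. For any $\delta\in(0,1)$ and $0<\varepsilon<\min(\delta,1-\delta)$ there is a random variable $\rho\ge0$ such that*

$$\sum_{n\in B}\mathrm{unc}_n^\delta\le|B|\,u_A(\delta-\varepsilon)+\rho,\qquad\sum_{n\in B}\mathrm{emp}_n^\delta\ge|B|\,v_A(\delta-\varepsilon)-\rho,\qquad\sum_{n\in B}\mathrm{err}_n^\delta\le|B|(\delta+\varepsilon)+\rho,$$

*and $\mathbb E\rho\le C_\varepsilon\sqrt{|B|}$, where $C_\varepsilon$ depends only on $\varepsilon$.*

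Notice that Proposition 6 does not require $\delta\in\Delta$.

**Proposition 7** *Let $A_m$ be obtained by (1) from estimates $\hat P_m$ with $d(\hat P_m)\to0$. Then $u_{A_m}(\delta)\to\mathbf S(\delta)$ and $v_{A_m}(\delta)\to\mathbf C(\delta)$ for every $\delta\in(0,1)$.*

## 5. Proofs

### 5.1 Proof of Proposition 4

Fix $s_{n-1}$ and a class $c$. If $c$ is light, it is disjoint from $\mathcal G$, and $\kappa$ is uniform on all of it. If $c$ is heavy, (7) applies on $c\cap\mathcal G$ and $\kappa$ is uniform on $c\setminus\mathcal G$. In both cases

$$\sum_{w\in c}\mu(w)\kappa(j\mid w)=\mu(c)/n^2\quad\text{for all }j,$$

which is the first assertion.

Fix $\delta\in\Delta$ and write $E_n:=(\mathrm{err}_{t+1}^\delta,\dots,\mathrm{err}_n^\delta)$. We show by induction that $E_n$ has independent Bernoulli($\delta$) components and is independent of $s_n$. This is trivial for $n=t$.

By the first assertion, the three objects $(s_{n-1},T_n^\delta)$, $J_n$, $z_n$ are independent. The numbers $U_i$ are independent of all three, because they play no part in the definition of the $J_i$. Now $E_{n-1}$ is a function of $T_n^\delta$ and $(U_i)_{i<n}$, while $\tau_n$ is a function of $J_n$ and $U_n$. Together with the induction hypothesis, this shows that

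$$E_{n-1},\quad s_{n-1},\quad\tau_n,\quad z_n$$

are mutually independent, and $\tau_n$ is uniform.

The pair $(s_n,\mathrm{err}_n^\delta)$ is a function of the last three of these, so it is independent of $E_{n-1}$. Given $s_n$, the example $z_n$ is a uniform draw from the multiset of the current epoch, and $\tau_n$ is an independent uniform number. Hence $p_n(y_n)$ is uniform given $s_n$, and $\mathrm{err}_n^\delta$ is Bernoulli($\delta$) and independent of $s_n$. This completes the induction. ■

The same induction applies when the $\tau_n$ are fresh uniform random numbers.

### 5.2 Proof of Proposition 5

A trial can be exceptional in two ways.

*Records in $\mathcal G$.* The polytope in §3.3 is defined by non-negativity, by $|\mathcal G|$ normalizing equations, and by at most $n^62^{q_n}$ equations (7). A vertex therefore has at most $|\mathcal G|+n^62^{q_n}$ non-zero coordinates. Each record in $\mathcal G$ accounts for at least one of them, so at most $n^62^{q_n}$ records account for more than one. By (6), these records have total probability at most $n^{-2}$.

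*Records outside $\mathcal G$.* We bound, for each protected statistic, the unconditional probability that $W_n$ lies in one of its light classes. For $J_i$, which has fewer than $n^2$ values, this probability is at most $n^22^{-q_n}$.

Consider $T_n^\delta$, a sequence of $\nu:=n-1-t$ marks; we may assume $\nu\ge1$. Given $(s_{i-1},T_i^\delta,z_i)$, the number $J_i$ is uniform, and at most one of its values makes $V_i^\delta$ undecided. So $V_i^\delta$ is undecided with probability at most $i^{-2}$ given the earlier marks. The number $K$ of undecided marks thus satisfies

$$\mathbb E\,2^K\le\prod_{i\ge1}(1+i^{-2})<6.$$

The number of marks equal to 1 differs by at most $K$ from the number of errors, which is binomial by Proposition 4.

Let $\mathcal T$ be the set of possible sequences of marks in which at most $n^{2/3}$ marks are undecided and the number of ones is within $2n^{2/3}$ of $\delta\nu$. By the Markov and Hoeffding inequalities,

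$$\mathbb P\{T_n^\delta\notin\mathcal T\}\le6\cdot2^{-n^{2/3}}+2e^{-2n^{1/3}}.$$

We next count $\mathcal T$. An undecided mark is specified by its position, the two counts in (4), and $J_i$, which gives at most $n^5$ possibilities. So the undecided marks can be chosen in at most $(n^5+1)^{n^{2/3}}$ ways. For $|j-\delta\nu|\le2n^{2/3}$, the number of ways to place $j$ ones is at most

$$\binom\nu j\le2^{\nu h(j/\nu)}\le2^{\nu h(\delta)+\nu h(|j/\nu-\delta|)}\le2^{\nu\eta+O(n^{2/3}\log n)}.$$

Here we used $|h(a)-h(b)|\le h(|a-b|)$ and $h(a)\le a\log(e/a)$. Hence $|\mathcal T|\le2^{\nu\eta+O(n^{2/3}\log n)}$, with an absolute implied constant.

For each value of $s_{n-1}$, the light classes corresponding to elements of $\mathcal T$ have total probability at most $|\mathcal T|2^{-q_n}$. By (5), the probability that $W_n$ lies in a light class of $T_n^\delta$ is therefore at most

$$6\cdot2^{-n^{2/3}}+2e^{-2n^{1/3}}+2^{-n^{3/4}+O(n^{2/3}\log n)}.$$

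Summing over the at most $n^4$ protected statistics gives $\mathbb P\{W_n\notin\mathcal G\}=O(n^{-2})$, again with an absolute constant. ■

### 5.3 Proof of Proposition 6

We condition on the summary of the earlier epochs, which fixes $A$. Let $d_n$ be the uniform distance between the distribution function of $A$ under $P$ and its empirical version, computed from the $\ell_n-1$ previous examples of the epoch ($d_n:=1$ if $\ell_n=1$). For every $y$,

$$\bigl|p_n(y)-p^*((x_n,y),\tau_n)\bigr|\le d_n+1/\ell_n.$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P\{d_n>a\}\le2e^{-2(\ell_n-1)a^2}$. So the expected number of trials of the epoch with $d_n+1/\ell_n>\varepsilon$ is bounded by a constant depending only on $\varepsilon$. At all other trials,

$$\Gamma_*^{\delta+\varepsilon}(x_n,\tau_n)\subseteq\Gamma_n^\delta\subseteq\Gamma_*^{\delta-\varepsilon}(x_n,\tau_n).$$

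It remains to show that, for any measurable $g:\mathbf Z\times[0,1]\to\{0,1\}$, the sum $\sum_{n\in B}g(z_n,\tau_n)$ is within $2\sqrt{|B|}$ in $L^2$ of $|B|\int_0^1\bar g$, where $\bar g(\tau):=\int g(z,\tau)P(dz)$. The difference equals

$$\sum_{n\in B}\bigl(g(z_n,\tau_n)-\bar g(\tau_n)\bigr)+\sum_{n\in B}\Bigl(\bar g(\tau_n)-\int_0^1\bar g\Bigr).$$

The terms of the first sum are martingale differences, since $z_n$ is independent of the tape and the earlier examples, which determine $\tau_n$. The terms of the second sum are centred and pairwise independent by Proposition 4: $J_n$ is uniform and independent of $(s_{n-1},J_i)$ for $t<i<n$, and $s_{n-1}$ contains the summary on which we have conditioned. Each sum thus has $L^2$ norm at most $\sqrt{|B|}$. ■

### 5.4 Proof of Proposition 7

Fix $m$ and omit it from the notation. If $A(z')<A(z)$, then for all $\tau$ and $\tau'$,

$$p^*(z',\tau')\ge P\{A\ge A(z)\}\ge p^*(z,\tau).$$

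Since $\hat f>0$, this has three consequences.

- Every ideal region is $\mathbf Y$, $\{\hat y(x)\}$, or $\emptyset$.
- If $E_1,E_0\subseteq\mathbf X\times[0,1]$ are the sets where the region is $\mathbf Y$ and $\emptyset$, respectively, then at least one of $E_1,E_0$ is empty.
- Together with a point $(x,\tau)$, each of $E_1,E_0$ contains all $(x',\tau')$ with $\hat f(x')<\hat f(x)$. So each minimizes the integral of $\hat f$ among the sets of its measure.

Let $u$ and $v$ be the measures of $E_1$ and $E_0$, and let $g(x):=P(\hat y(x)\mid x)$. Both $g-\hat f$ and $\hat f-f$ have $L^1$ norm at most $d(\hat P)$. The integrals of $g$ over $E_1$, $E_0$ and the whole space are therefore within $2d(\hat P)$ of $G(u)$, $G(v)$ and $G(1)$. The ideal region errs with probability

$$\delta=1-u-\int g+\int_{E_1}g+\int_{E_0}g,$$

so $|\delta_0-u+G(u)+G(v)-\delta|\le6d(\hat P)$, and $uv=0$. Every limit point of $(u,v)$ as $m\to\infty$ thus solves (8). ■

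### 5.5 Proof of Theorem 1

We use the randomized predictor of §3.4. It is exactly valid on $\Delta$ by Proposition 4.

*Universality.* Fix $P$, $\delta\in(0,1)$, a small $\varepsilon>0$, and a positive integer $b$. For $m\ge b$, cut the epoch $\{2^m+1,\dots,2^{m+1}\}$ into $2^b$ equal consecutive pieces, and apply Proposition 6 to each. The sum of the resulting variables $\rho$ has expectation $O(2^{m/2})$, so it is $o(2^m)$ a.s. by the Markov inequality and the Borel–Cantelli lemma. At trial $n$ the unfinished piece contains at most $2^{-b}n$ trials. By (2) and Proposition 7, almost surely

$$\limsup\frac{\mathrm{Unc}_n^\delta}n\le\mathbf S(\delta-\varepsilon)+2^{-b},\quad\liminf\frac{\mathrm{Emp}_n^\delta}n\ge\mathbf C(\delta-\varepsilon)-2^{-b},\quad\limsup\frac{\mathrm{Err}_n^\delta}n\le\delta+\varepsilon+2^{-b}.$$

Now let $\varepsilon\to0$ and $b\to\infty$.

*The implementation.* At trial $n$ we read those of $\omega_1,\dots,\omega_{r_n}$ that have not been read before. If the trial is exceptional, we read digits of $\xi_n$ until $J_n$ is determined. If $\delta\in I_n(y)$ for some $\delta\in D$ and $y\in\mathbf Y$, we read digits of $U_n$ until all the comparisons in (4) are decided. Both readings terminate for almost all tapes.

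Since $J_n$ is uniform and independent of $(s_{n-1},x_n)$, the number $U_n$ is consulted with probability at most $|D||\mathbf Y|/n^2$. By Proposition 5 and the Borel–Cantelli lemma, only finitely many of the $\xi_n$ and $U_n$ are ever consulted, almost surely. Hence

$$\sup_n\Bigl(R_n-\max_{i\le n}r_i\Bigr)<\infty\quad\text{a.s.}\tag{9}$$

*The growth of $M_n$.* We claim that

$$\liminf_{n\to\infty}\frac{\log M_n}n\ge H(P)\quad\text{a.s.}\tag{10}$$

Fix $\varepsilon>0$ and a dyadic partition of $[0,1]$, and let $H'$ be the entropy of the corresponding letters. The number $M_n$ is a product over $O(\log n)$ epochs, and each factor is at least the number of rearrangements of the word of letters seen in that epoch.

The epochs containing fewer than $\varepsilon n$ of the first $n$ trials contain at most $3\varepsilon n$ of them altogether. By the strong law of large numbers, the letter counts in all prefixes of $z_1,\dots,z_n$ are within $o(n)$ of their expectations. So the empirical entropies of the remaining epochs tend to $H'$ uniformly. By (3), the left-hand side of (10) is at least $(1-3\varepsilon)H'$. Letting $\varepsilon\to0$ and refining the partition proves (10).

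By (5) and (10), almost surely $\limsup r_n/n\le(h(\Delta)-H(P))^+$, and $r_n=0$ for all large $n$ if $H(P)>h(\Delta)$. Together with (9), this proves the theorem. ■

### 5.6 Proof of Theorem 2

We prove the two parts together. Let $e_n$ be $\mathrm{err}_n^\delta$ in the first part and $(\mathrm{err}_n^\delta)_{\delta\in D}$ in the second. In both cases the $e_n$ are independent and have a common distribution $\pi$ that does not depend on $P$; in the second case $\pi$ is determined by nestedness. The entropy $h^*$ of $\pi$ is the one named in the theorem. We may assume $H(P)<\infty$, so that $P$ is purely atomic.

Fix $\mathbf e=(e_1,\dots,e_n)$. Let $\mathbb P(\mathbf e\mid\mathbf z)$ be its probability, over the tape, on the data sequence $\mathbf z=(z_1,\dots,z_n)$. For every distribution $Q$ on a finite set $Z_0\subseteq\mathbf Z$,

$$\sum_{\mathbf z\in Z_0^n}\mathbb P(\mathbf e\mid\mathbf z)\prod_{i=1}^nQ\{z_i\}=\pi^n(\mathbf e)\Bigl(\sum_{z\in Z_0}Q\{z\}\Bigr)^n.$$

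Both sides are homogeneous polynomials in the numbers $Q\{z\}$, so their coefficients agree. This says that the average of $\mathbb P(\mathbf e\mid\cdot)$ over the $M(\mathbf z)$ rearrangements of any $\mathbf z$ equals $\pi^n(\mathbf e)$. In particular, $\mathbf e$ is independent of the multiset of the examples, and $\mathbb P(\mathbf e\mid\mathbf z)\le M(\mathbf z)\pi^n(\mathbf e)$.

On a given $\mathbf z$, a run of the implementation that reads $r$ bits has probability $2^{-r}$ and determines $\mathbf e$. Therefore $2^{-R_n}\le M(\mathbf z)\pi^n(\mathbf e)$ a.s. Let $\lambda_n\le1$ be the largest probability of a multiset of $n$ examples under $P$, so that $M(\mathbf z)\prod_iP\{z_i\}\le\lambda_n$. Then

$$R_n\ge\sum_{i=1}^n\log\frac1{\pi(e_i)}-\sum_{i=1}^n\log\frac1{P\{z_i\}}+\log\frac1{\lambda_n}\quad\text{a.s.}\tag{11}$$

The strong law of large numbers gives $\liminf R_n/n\ge h^*-H(P)$ a.s.

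It remains to treat $R_\infty$ when $H(P)=h^*>0$. Then $P$ has an atom with probability in $(0,1)$, whose multiplicity is binomial, so $\lambda_n\to0$. The two sums in (11) are independent, as the second depends only on the multiset. The first is at least $nh^*$ with probability at least $1/3$ for large $n$: it is either constant or subject to the central limit theorem.

For the second sum we use the theorem of Feige (2006): a sum of independent non-negative variables with means at most 1 is less than its mean plus 1 with probability at least $1/13$. After rescaling, the second sum is less than $(n+1)h^*$ with probability at least $1/13$. Hence

$$\mathbb P\{R_\infty\ge\log(1/\lambda_n)-h^*\}\ge1/39$$

for all large $n$, and so $\mathbb P\{R_\infty=\infty\}\ge1/39$. ■

### 5.7 Proof of Theorem 3

The following lemma is the reason why no condition on $P$ is needed for optimality. At any level where a positive frequency of uncertain predictions is unavoidable, the data contain enough entropy to break the ties.

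**Lemma 8** *If $0<\gamma<\delta_0$, then $h(\gamma)<H(P)$.*

**Proof** Let $a$ be the probability of the most likely label, so that $a\le1-\delta_0$. The entropy $H(P)$ is at least that of the label. If $a<1/2$, then $H(P)\ge\log(1/a)>1\ge h(\gamma)$. If $a\ge1/2$, then $\gamma<1-a\le1/2$ and $H(P)\ge h(1-a)>h(\gamma)$. ■

We use the deterministic predictor of §3.4. For the analysis, give each block its own independent tape. The *companion* of a block is the randomized predictor (4) run on its working trials $n>t$ with the same $A$. It uses the tie-breakers of §3.3 if $\eta>0$ and $\Delta\neq\emptyset$, and fresh uniform tie-breakers if $\eta=0$. Before the first failure, its tie-breakers satisfy $\tau_n\le\bar\tau_n$.

*Validity.* Every error of the deterministic predictor at level $\delta$ is an error of the companion at level $\delta'$. Condition on the earlier blocks, their tapes, and the training examples of the current block. By Proposition 4, the errors of the companion at level $\delta'$ are then independent Bernoulli($\delta'$).

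Turn each of their zeros into a one, independently, with probability $(\delta-\delta')/(1-\delta')$. At the other trials of the block, and at all its trials if $\delta'$ does not exist, take fresh Bernoulli($\delta$) variables. The resulting variables dominate our errors and are independent Bernoulli($\delta$) given the past. Concatenating them over the blocks proves conservative validity.

*Reduction to one block.* The blocks are independent, and the block ending at trial $n$ has length $O(n^{10/11})$. Hence

$$\sum_{\text{blocks}}\Bigl(\frac{\text{length}}{\text{last trial}}\Bigr)^2=O\Bigl(\sum_nn^{-12/11}\Bigr)<\infty,$$

and Kolmogorov's strong law applies to the numbers of uncertain and empty predictions in the blocks. The unfinished block is negligible. It therefore suffices to bound the expected fractions of uncertain and empty predictions in a block of type $k$ as $k\to\infty$. The training and waiting trials form a fraction $O(1/k)$ of the block and can be ignored.

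If $H(P)=0$, all examples coincide and $\eta=0$. Every wrong label has p-value $1/n$, so no prediction at a trial $n>t$ is uncertain once $k\ge1/\delta$. This is all that is claimed in this case. From now on, $H(P)>0$.

*Failures are unlikely.* There are $O(\log k)$ letters, and their entropy $H_k$ increases to $H(P)$. By Hoeffding's inequality, with probability tending to one, all letter frequencies are within $k^{-4}$ of their probabilities, both among the training examples and in every prefix of the working examples of length at least $k^9$. The corresponding empirical entropies are then $H_k+O(k^{-4}\log^2k)$. By (3), for $t<n\le L$,

$$\eta=\min\bigl(1,\ H_k+O(k^{-4}\log^2k)\bigr),\qquad\log M_{n-1}=(n-1)H_k+O(k^6\log^2k).\tag{12}$$

Consequently, for large $k$,

$$\log M_{n-1}-q_n-8\log n\ge(k^9-1)H_k-O(k^{15/2})>0,$$

and all the $r_n$ vanish. By Proposition 5, applied conditionally on the training examples, the companion has an exceptional trial with probability at most $C/t$. So the probability of a failure tends to zero.

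*Optimality.* Let $\gamma\le\delta$ be any level with $h(\gamma)<H(P)$, and let $\varepsilon>0$ be small. By (12), with probability tending to one, $\lfloor\gamma k\rfloor/k\in\Delta$ and hence $\delta'\ge\gamma-1/k$. (When $H(P)>1$, this is because $\eta=1$.)

Replacing $\tau_n$ by $\bar\tau_n$ increases the p-values by at most $n^{-2}$. So, with probability tending to one, all our regions at level $\delta$ and trials $n>t$ are contained in the regions of the companion at level $\gamma-\varepsilon$.

Apply Proposition 6 to the companion, conditionally on the training examples, and then use (2) and Proposition 7. The expected fraction of uncertain predictions has upper limit at most $\mathbf S(\gamma-2\varepsilon)$, and that of empty predictions has lower limit at least $\mathbf C(\gamma-2\varepsilon)$. Letting $\varepsilon\to0$ gives the bounds $\mathbf S(\gamma)$ and $\mathbf C(\gamma)$.

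If $h(\delta)<H(P)$, the choice $\gamma=\delta$ proves full optimality. Otherwise $\delta\ge\delta_0$ by Lemma 8, and we must show that the fraction of uncertain predictions tends to zero. If $\delta_0=0$, then $\mathbf S\equiv0$ and any sufficiently small $\gamma$ will do. If $\delta_0>0$, Lemma 8 lets us take $\gamma\uparrow\delta_0$, and $\mathbf S(\gamma)\to0$.

*Computation time.* In a block of type $k$, the real inputs are used only to locate objects in the histogram and levels in the grid, which takes $O(k)$ comparisons per input. The rest is a finite computation, given by one algorithm for all $k$: the systems (7) have rational coefficients, and (5) and the conditions $h(i/k)\le\eta$ reduce to comparisons of integers. A bound $b(k)$ on the time per trial and level can thus be computed by trying all the finitely many discrete inputs.

While blocks of type $k$ are in use, spend one step per trial on a program that computes $b(k+1)$ and then counts to $2^{b(k+1)}$. Move to type $k+1$ at the end of the block in which this program halts. This schedule does not depend on the data. It uses a type $k>2$ only at trials $n\ge2^{b(k)}$, so the time at trial $n$ is $O(\log n)$.

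*The converse.* Let $h(\delta)>H(P)$, and suppose that a deterministic predictor is conservatively valid at $\delta$ and fully optimal for $P$ and $\delta$. By Lemma 8, $\delta\ge\delta_0$, so $\mathbf S(\delta)=0$.

Let $u_n$ and $v_n$ be the probabilities, given the past, that the $n$th prediction is uncertain and empty, respectively. At an object $x$, a single label errs with probability at least $1-f(x)$, and an empty region errs with probability 1. The probability of error given the past is therefore at least $\delta_0-u_n+G(v_n)$. The martingale strong law, the convexity and monotonicity of $G$, and (8) give

$$\liminf_{n\to\infty}\mathrm{Err}_n^\delta/n\ge\delta_0+G(\mathbf C(\delta))=\delta\quad\text{a.s.}$$

The dominating sequence $\zeta_1,\dots,\zeta_n$ thus differs from the error sequence in $o(n)$ places, almost surely.

Choose $\varepsilon\in(0,1/2)$ with $H(P)+\varepsilon+h(\varepsilon)<h(\delta)$. With probability tending to one, $(z_1,\dots,z_n)$ lies in a fixed set of size at most $2^{n(H(P)+\varepsilon)}$. The errors are a function of the examples, so with probability tending to one $(\zeta_1,\dots,\zeta_n)$ lies in a fixed set of size at most $2^{n(H(P)+\varepsilon+h(\varepsilon))}$. This contradicts the asymptotic equipartition property of independent Bernoulli($\delta$) variables (Cover and Thomas, 2006, Chapter 3). ■

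## 6. Conclusion

The randomness needed for universal well-calibrated prediction is governed by two entropies: that of one example and that of one error indicator. The data supply the first, and only the shortfall has to be made up by coin tosses. The unbounded appetite of TCMs on discrete data comes from the joint independence of their errors across levels, which exact validity at each level does not require.

Several questions remain. The predictor of Theorem 1 solves linear programs of at least exponential size, and the time bound in Theorem 3 rests on extremely slow growth of the blocks, so neither is a practical algorithm. Theorem 1 may spend the rate determined by $h(\Delta)$ even when only a cheaper level is requested; we do not know whether one nested predictor can be exactly valid at all levels and use only $(h(\delta)-H(P))^+$ bits per example at each $\delta$. Finally, Theorem 3 does not decide full optimality on the boundary $h(\delta)=H(P)$.

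## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $H(P)$, $h(\delta)$ | entropy of one example and of one error indicator |
| $\Delta$, $D$ | levels at which validity is exact; levels requested |
| $R_n$ | number of bits read in the first $n$ trials |
| $s_n$, $M_n$, $\ell_n$ | summary, number of sequences having it, position in the epoch |
| $\tau_n$, $J_n$, $U_n$ | tie-breaker, its coarse part, its fine part |
| $V_n^\delta$, $T_n^\delta$ | mark of trial $n$; marks before trial $n$ |
| $W_n$, $\mu$, $\kappa$ | record, its conditional distribution, the rule for drawing $J_n$ |
| $\eta$, $t$, $q_n$, $r_n$ | parameters of the tie-breakers, see (5) |
| $\mathbf S$, $\mathbf C$, $\delta_0$, $G$ | success curves, Bayes error, integrated quantile function of $f$ |
| $u_A$, $v_A$ | probabilities that the ideal region is uncertain and empty |
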